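# Attainability of properly nondominated points via weighted norms: a characterization and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which nondominated points of a problem with $m$ positive objectives solve a weighted $\ell_p$-norm scalarization with finite $p$. For closed image sets, we characterize the points attainable with positive weights, bound the required $p$, and recover a recent theorem of Neussel and Stein as a special case. We then consider $\mathcal C^k$ objectives, $k\ge2$, on a compact feasible set of dimension $d\ge m-1$, described by analytic constraints or by $\mathcal C^k$ constraints satisfying the linear independence constraint qualification. If $k\ge d-m+2$, almost every properly nondominated point is attained. Moreover, the points with a given trade-off bound that are missed with parameter $p$ have $(m-1)$-dimensional measure $o(p^{-\theta})$, where $\theta=1-(d-m+2)/k$. The threshold on $k$ is sharp, and so is the rate when $k>d-m+2$.

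**Keywords:** multiobjective optimization, supportedness, weighted norm scalarization, proper efficiency, quantitative Sard theorem

## 1 Introduction

A multiobjective optimization problem is usually solved through a family of single-objective problems, called a scalarization. One would like every properly nondominated point to be optimal for some member of the family. Weighted sums achieve this for convex problems, but can miss almost the whole nondominated set otherwise. Weighted $\ell_p$-norms reach more points as $p$ grows, while preserving smoothness and leaving the constraints unchanged.

Gearhart [3] showed that weighted norms approximate the nondominated points as $p\to\infty$. Exact attainment with finite $p$ was established by White [14] for finite problems and by Li [7] for nondominated sets that are graphs of suitable $\mathcal C^2$ functions. Under Li's assumption, Goh and Yang [5] bounded $p$, and Lin et al. [8] treated the smooth Chebyshev scalarization. Klemenc and Scagliotti [6] recently proved that almost every weight vector selects at most one image point, which leaves open how many image points are selected.

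Neussel and Stein replaced Li's assumption by conditions on the problem data, first for polyhedral feasible sets [9] and then for $\mathcal C^2$ constraints [10]. The main theorem of [10] is the closest predecessor of this work. It gives attainability of a strictly efficient point that satisfies the Abadie constraint qualification and is strictly locally efficient of order 1. The last condition is strong: at an interior point, it can only hold if there are fewer variables than objectives. The theorem also gives no bound on $p$.

We improve this theorem in two steps. First, for closed image sets in the positive orthant, we give a necessary and sufficient condition for attainability with positive weights, together with an explicit bound on $p$ (Lem. 3.1, Th. 3.2). It yields a second-order criterion that contains the theorem of [10] (Cor. 3.3).

Second, we dispense with conditions on the individual point, at the price of a null set and of global assumptions on the data. Let the feasible set be compact of dimension $d\ge m-1$, let the $m$ objectives be positive and $\mathcal C^k$, and let the constraints be analytic, or $\mathcal C^k$ with linearly independent active gradients. Our main result, Th. 4.5, shows that almost every properly nondominated point is attained if
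$$k\ge\max\{2,\ d-m+2\}.$$
For a fixed trade-off bound, the measure of the points missed with parameter $p$ is $o(p^{-\theta})$, where $\theta=1-(d-m+2)/k$. Already on a cube, a set of positive measure can be missed for all $p$ if $2\le k<d-m+2$, and the rate cannot be improved if $k>d-m+2$ (Th. 4.7). The Abadie constraint qualification does not suffice for the main result, even with $\mathcal C^\infty$ data (Ex. 4.8).

Several ideas come from other areas. The first step is a multiobjective counterpart of Rockafellar's description of augmented Lagrangian saddle points by quadratic minorants of the value function [11]. The threshold $d-m+2$ is that of Sard's theorem [12] for maps into $\mathbb R^{m-1}$, and our counterexamples adapt Whitney's construction [15]. We combine Taylor approximation on small cubes with semialgebraic selections, as in Yomdin's quantitative Sard theory [17, 18], and we use sliding paraboloids as in elliptic regularity theory [13].

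Sect. 2 collects definitions and known results. Sect. 3 treats individual points. Sect. 4 proves the main result and its sharpness, and Sect. 5 lists open questions. Auxiliary proofs and constructions are given in App. A and B.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $B(u,R)$, $\bar B(u,R)$ for open and closed balls. Inequalities and powers of vectors are understood component-wise, $\mathbb R^m_>=\{y\mid y>0\}$, and $e=(1,\dots,1)^\top$. Lebesgue measure is denoted by $\operatorname{vol}$, and $(m-1)$-dimensional Hausdorff outer measure by $\mathcal H^{m-1}$. The constant $C$ may change from line to line.

### 2.1 Solution concepts

We consider
$$\min f(x)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid g(x)\le0,\ h(x)=0\}$$
with $f:\mathbb R^n\to\mathbb R^m$, $m\ge2$, $g:\mathbb R^n\to\mathbb R^q$ and $h:\mathbb R^n\to\mathbb R^r$. Throughout, the image set $Y=f(X)$ is nonempty and contained in $\mathbb R^m_>$. For compact $Y$, a shift of the objectives ensures this.

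A point $\bar y\in Y$ is nondominated, $\bar y\in\mathrm{Nd}(Y)$, if no other $y\in Y$ satisfies $y\le\bar y$. For $K\ge1$, it is $K$-properly nondominated, $\bar y\in\mathrm{PNd}(Y,K)$, if
$$\|y-\bar y\|_\infty\le K\max_j\,(y_j-\bar y_j)\qquad\text{for all }y\in Y.\tag{2.1}$$
This is a restatement of Geoffrion's condition [4] with trade-off bound $K$. The set of properly nondominated points is $\mathrm{PNd}(Y)=\bigcup_K\mathrm{PNd}(Y,K)$.

### 2.2 Weighted norm and optimality conditions

For $p\ge1$, the weighted norm scalarization is
$$(\mathrm{WN}_p(w))\qquad\min\ w^\top y^p\quad\text{s.t.}\quad y\in Y.$$

**Definition 2.1** ([10]). *A point $\bar y\in Y$ belongs to $\mathrm{Supp}(Y,p)$ if it solves $\mathrm{WN}_p(w)$ for some nonzero $w\ge0$. It belongs to $\mathrm{PSupp}(Y,p)$ if this holds for some $w>0$, and to $\mathrm{USupp}(Y,p)$ if it is the only solution for some $w>0$. Such points are called $p$-supported, positively $p$-supported and uniquely $p$-supported, respectively.*

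Let $T(\bar x,X)$ be the tangent cone to $X$ at $\bar x$. The Abadie constraint qualification (ACQ) requires it to equal the linearization cone. The linear independence constraint qualification (LICQ) requires linearly independent gradients of the active constraints. With the Lagrangian $\mathcal L(x)=\kappa^\top f(x)+\lambda^\top g(x)+\mu^\top h(x)$, we put
$$\Lambda(\bar x,\kappa)=\{(\lambda,\mu)\mid\nabla\mathcal L(\bar x)=0,\ \lambda\ge0,\ \lambda^\top g(\bar x)=0\}.$$

A point $\bar x\in X$ is strictly efficient if no other $x\in X$ satisfies $f(x)\le f(\bar x)$. For $\mathcal C^1$ data, it is strictly locally efficient of order 1 exactly if no $\xi\in T(\bar x,X)\setminus\{0\}$ satisfies $Df(\bar x)\xi\le0$. Under the ACQ, the latter property implies $\Lambda(\bar x,\kappa)\ne\emptyset$ for some $\kappa>0$ (see [10, Prop. 2.10]).

**Theorem 2.2** ([10, Th. 3.9]). *Let $f,g,h\in\mathcal C^2$ and let $X$ be compact. If $\bar x$ satisfies the ACQ, is strictly efficient, and is strictly locally efficient of order 1, then $f(\bar x)\in\mathrm{USupp}(Y,p)$ for all large $p$.*

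If $\bar x$ is an interior point, these assumptions make $Df(\bar x)$ injective while $\kappa^\top Df(\bar x)=0$. They therefore force $n\le m-1$.

### 2.3 Parametrizable image sets

**Definition 2.3.** *The set $Y$ is $(d,k)$-parametrizable if it is the union of the images of finitely many $\mathcal C^k$ maps $F:[0,1]^d\to\mathbb R^m$.*

The next lemma, proved in App. A, provides two classes of such sets. The second needs no constraint qualification.

**Lemma 2.4.** *Let $X$ be compact and $f\in\mathcal C^k$, $k\ge1$. Then $Y$ is $(d,k)$-parametrizable in each of the following cases:*

*(a) $g,h\in\mathcal C^k$, the LICQ holds on $X$, and $d=n-r$;*

*(b) $g,h$ are real analytic and $d=\dim X$.*

### 2.4 Semialgebraic families

A family of sets $A_\tau\subseteq\mathbb R^s$, indexed by a real vector $\tau$, is semialgebraic if $\{(\tau,u)\mid u\in A_\tau\}$ is semialgebraic. A family of maps is semialgebraic if the family of their graphs is. We use the following facts. For (S1)–(S3) see [2], and for (S4) see [16].

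- **(S1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- **(S2)** The projection of a semialgebraic set onto a group of coordinates has a semialgebraic right inverse.
- **(S3)** A semialgebraic function on $A\subseteq\mathbb R^s$ is defined and $\mathcal C^1$ near almost every point of $A$. In a semialgebraic family of univariate functions, each domain splits into a uniformly bounded number of points and intervals on which the function is monotone.
- **(S4)** For a nonzero polynomial on $\mathbb R^s$, the points of a ball of radius $R$ within distance $t$ of its zero set have volume at most $C\sum_{j=1}^st^jR^{s-j}$. Here $C$ depends only on $s$ and the degree.

## 3 A characterization of p-supportedness

The relevant condition at $\bar y\in Y$ is that, for some $\kappa\in\mathbb R^m$ and $\rho\ge0$,
$$\kappa^\top(y-\bar y)\ge-\frac\rho2\|y-\bar y\|^2\qquad\text{for all }y\in Y.\tag{3.1}$$
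This says that $-\kappa$ is a proximal normal to $Y$ at $\bar y$. If the inequality holds near $\bar y$, then by the Cauchy–Schwarz inequality it holds on all of $Y$ with a larger $\rho$. The weights in the next proof are those of [10].

**Lemma 3.1.** *Let $\bar y\in\mathrm{PNd}(Y,K)$ satisfy (3.1) with $\kappa>0$. Then $\bar y\in\mathrm{USupp}(Y,p)$ for all*
$$p>\max\Big\{2,\ 1+mK^2\rho\max_i\frac{\bar y_i}{\kappa_i}\Big\}.$$

*Proof.* For $p\ge2$ and $t>-1$, we have $(1+t)^p\ge1+pt+\frac12p(p-1)t_+^2$, where $t_+=\max\{t,0\}$. Put $w_i=\kappa_i/(p\bar y_i^{p-1})$, and let $\Delta=y-\bar y$ with $y\in Y\setminus\{\bar y\}$. By (2.1), $\sum_i(\Delta_i)_+^2\ge\|\Delta\|^2/(mK^2)$. Hence
$$w^\top(y^p-\bar y^p)\ge\kappa^\top\Delta+\frac{p-1}2\sum_i\frac{\kappa_i}{\bar y_i}(\Delta_i)_+^2\ge\Big(\frac{p-1}{mK^2}\min_i\frac{\kappa_i}{\bar y_i}-\rho\Big)\frac{\|\Delta\|^2}2>0.\qquad\square$$

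**Theorem 3.2.** *Let $Y\subseteq\mathbb R^m_>$ be closed in $\mathbb R^m$ and $\bar y\in Y$. The following are equivalent:*

*(a) $\bar y\in\mathrm{USupp}(Y,p)$ for all large $p$;*

*(b) $\bar y\in\mathrm{PSupp}(Y,p)$ for some $p\ge1$;*

*(c) $\bar y\in\mathrm{Nd}(Y)$, and (3.1) holds for some $\kappa>0$ and $\rho\ge0$.*

*Proof.* Clearly (a) implies (b). Under (b), $\bar y$ is nondominated. A Taylor expansion of $w^\top y^p$ gives (3.1) near $\bar y$, with $\kappa_i=pw_i\bar y_i^{p-1}$. Thus (c) holds.

Assume (c). By Lem. 3.1, it suffices to show $\bar y\in\mathrm{PNd}(Y)$. Otherwise, there are $y^\nu\in Y\setminus\{\bar y\}$ such that $\Delta^\nu=y^\nu-\bar y$ satisfies $\max_j\Delta^\nu_j<\|\Delta^\nu\|_\infty/\nu$ for all $\nu\in\mathbb N$. The norm is then attained at a negative entry, so $\|\Delta^\nu\|_\infty\le\|\bar y\|_\infty$. Every cluster point $y$ of $(y^\nu)$ lies in $Y$ and satisfies $y\le\bar y$. Hence $y^\nu\to\bar y$. A cluster point $\xi$ of $\Delta^\nu/\|\Delta^\nu\|$ is nonzero and satisfies $\xi\le0$. But (3.1) gives $\kappa^\top\xi\ge0$, which contradicts $\kappa>0$. $\square$

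**Corollary 3.3.** *Let $f,g,h\in\mathcal C^2$, $X$ be compact, $\bar y\in\mathrm{Nd}(Y)$ and $\kappa>0$. Suppose that every $\bar x\in X$ with $f(\bar x)=\bar y$ has the following properties:*

*(a) $\Lambda(\bar x,\kappa)\neq\emptyset$;*

*(b) for each $\xi\in T(\bar x,X)\setminus\{0\}$ with $Df(\bar x)\xi=0$, some $(\lambda,\mu)\in\Lambda(\bar x,\kappa)$ satisfies $\xi^\top D^2\mathcal L(\bar x)\xi>0$.*

*Then $\bar y\in\mathrm{USupp}(Y,p)$ for all large $p$.*

*Proof.* If (3.1) fails for every $\rho$, there are $x^\nu\in X$ such that $\Delta^\nu=f(x^\nu)-\bar y$ satisfies $\kappa^\top\Delta^\nu<-\nu\|\Delta^\nu\|^2$. In particular, $0\ne\Delta^\nu\to0$. Along a subsequence, $x^\nu=\bar x+t_\nu\xi^\nu$ with $f(\bar x)=\bar y$, $t_\nu\searrow0$, and unit vectors $\xi^\nu\to\xi\in T(\bar x,X)$. For every $(\lambda,\mu)\in\Lambda(\bar x,\kappa)$,
$$-\nu\|\Delta^\nu\|^2>\kappa^\top\Delta^\nu\ge\mathcal L(x^\nu)-\mathcal L(\bar x)=\tfrac12t_\nu^2\,\xi^\top D^2\mathcal L(\bar x)\xi+o(t_\nu^2).$$
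By (a), this gives $\Delta^\nu/t_\nu\to0$, that is, $Df(\bar x)\xi=0$. It also gives $\xi^\top D^2\mathcal L(\bar x)\xi\le0$ for every multiplier, contrary to (b). So (3.1) holds, and Th. 3.2 applies. $\square$

Th. 2.2 is a special case. Under its assumptions, $f(\bar x)$ is nondominated, $\bar x$ is its only preimage, (a) holds for some $\kappa>0$, and (b) is void.

**Example 3.4.** Let $X=[0,1]\times[-1,1]$ and $f(x)=(1+x_1,\ 3-x_1-x_1^2+x_2^2)^\top$. The nondominated set is a strictly concave arc with preimages $(x_1,0)$. Since $(0,1)^\top\in\ker Df(x_1,0)$, Th. 2.2 applies to none of them. Cor. 3.3 applies to all of them, with $\kappa=(1+2x_1,1)^\top$ and $\lambda=0$.

## 4 p-supportedness almost everywhere

In Sect. 4.1 and 4.2, the set $Y$ is $(d,k)$-parametrizable with $d\ge m-1$. (For $d<m-1$, we would have $\mathcal H^{m-1}(Y)=0$.) We put
$$s=m-1,\qquad\ell=d-m+2,\qquad\theta=1-\ell/k,$$
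and assume $k\ge\max\{2,\ell\}$. Thus $0\le\theta<1$.

Let $U\in\mathbb R^{m\times s}$ have orthonormal columns spanning $e^\perp$. With $a(y)=U^\top y$ and $b(y)=e^\top y/m$, we have $y=Ua(y)+b(y)e$. The function
$$v(u)=\min_{y\in Y}\big(b(y)+\|u-a(y)\|\big),\qquad u\in\mathbb R^s,$$
is 1-Lipschitz. If $b(y)+\|a(\bar y)-a(y)\|<b(\bar y)$, then $y<\bar y$. Consequently,
$$v(a(y))\le b(y)\ \text{ for all }y\in Y,\quad\text{with equality if }y\in\mathrm{Nd}(Y).\tag{4.1}$$

For $\rho>0$, let $G_\rho^+$ be the set of points $u$ for which some slope $\xi\in\mathbb R^s$ satisfies
$$v(u+\delta)\le v(u)+\xi^\top\delta+\frac\rho2\|\delta\|^2\qquad\text{for all }\delta\in\mathbb R^s.$$
Define $G_\rho^-$ likewise by $v(u+\delta)\ge v(u)+\xi^\top\delta-\frac\rho2\|\delta\|^2$. All such slopes satisfy $\|\xi\|\le1$, so both sets are closed. They increase with $\rho$.

Points of $G_\rho^-$ yield inequality (3.1), so our aim is to show that this set is large. Lem. 4.2 and 4.3 first show that $G_\rho^+$ is large. Lem. 4.4 transfers the estimate to $G_\rho^-$.

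### 4.1 Local estimates

We call a semialgebraic family $A_\tau\subseteq\mathbb R^s$ *thin* if there is a constant $C$ with
$$\operatorname{vol}\big(A_\tau\cap B(u,R)\big)\le CR^{s-1}\qquad\text{for all }\tau,\ u\text{ and }R\ge1.$$
Finite unions of thin families are thin. The members of a thin family do not contain arbitrarily large balls. The next lemma is proved in App. A.

**Lemma 4.1.** *Let $(A_\tau)$ be a semialgebraic family and $c,\eta>0$.*

*(a) If there is an $R_0$ such that no $A_\tau$ contains a ball of radius $R_0$, then the family $A_\tau+\bar B(0,c)$ is thin.*

*(b) Let $\phi_\tau:A_\tau\to[-c,c]$ be a semialgebraic family. There is a thin family $(N_\tau)$ such that, for every $u\in A_\tau\setminus N_\tau$, the function $\phi_\tau$ is defined and $\mathcal C^1$ near $u$, and $\|\nabla\phi_\tau(u)\|\le\eta$.*

Let $Q=[0,1]^d$. For a polynomial map $P=(P_a,P_b):\mathbb R^d\to\mathbb R^s\times\mathbb R$ of degree at most $k$, put
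$$V_P(u)=\min_{z\in Q}\big(P_b(z)+\|u-P_a(z)\|\big).$$
We call $z\in Q$ *low* if $P_b(z)\le V_P(P_a(z))+4$. We call it *regular* if there are $A\in\mathbb R^{d\times s}$ with $\|A\|\le1/2$ and $\xi\in\mathbb R^s$ such that, for each $\delta\in\bar B(0,1)$, some $z'\in Q$ satisfies
$$P_a(z')=P_a(z)+\delta,\qquad\|z'-z-A\delta\|\le\|\delta\|^2,\qquad P_b(z')\le P_b(z)+\xi^\top\delta+\|\delta\|^2.\tag{4.2}$$
By (S1), the sets
$$Z_P=\{P_a(z)\mid z\in Q\text{ is low and not regular}\}$$
form a semialgebraic family indexed by the coefficients of $P$. No bound is imposed on these coefficients.

**Lemma 4.2.** *The family $Z_P+\bar B(0,3)$ is thin.*

*Proof.* By (S2), there is a semialgebraic family of maps $\sigma_P:Z_P\to Q$ such that $\sigma_P(u)$ is low and not regular, and $P_a(\sigma_P(u))=u$. The function $\phi_P=P_b\circ\sigma_P-V_P$ takes values in $[0,4]$.

Apply Lem. 4.1(b) to $\phi_P$ and to the components of $\sigma_P$. Outside a thin family, their first partial derivatives exist and are bounded by $\eta$, so we may apply Lem. 4.1(b) to these derivatives as well. The function $V_P$ is 1-Lipschitz and, by (S3), $\mathcal C^1$ near almost every point. Hence Lem. 4.1(b) also applies to its first partial derivatives.

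With $\eta$ small in terms of $d$ and $s$, we obtain a thin family $(N_P)$ with the following property. Near each point of $Z_P\setminus N_P$, the maps $\sigma_P$ and $P_b\circ\sigma_P=\phi_P+V_P$ are $\mathcal C^2$, and at the point itself
$$\|D\sigma_P\|\le\tfrac12,\qquad\|D^2\sigma_P\|\le1,\qquad\|D^2(P_b\circ\sigma_P)\|\le1.$$

If $\bar B(u,1)\subseteq Z_P\setminus N_P$, then Taylor's theorem gives (4.2) for $z=\sigma_P(u)$, $z'=\sigma_P(u+\delta)$ and $A=D\sigma_P(u)$. This is impossible, since $\sigma_P(u)$ is not regular. Therefore $B(u,R+1)\subseteq Z_P$ implies $B(u,R)\subseteq N_P+\bar B(0,1)$. The latter family is thin by Lem. 4.1(a), so $R$ is bounded independently of $P$ and $u$. Another application of Lem. 4.1(a) completes the proof. $\square$

**Lemma 4.3.** *The sets $E_\rho=(\mathbb R^s\setminus G_\rho^+)+\bar B(0,1/\rho)$ satisfy $\operatorname{vol}(E_\rho)=o(\rho^{-\theta})$ as $\rho\to\infty$.*

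*Proof.* Fix $\eta\in(0,1]$. For $N\in\mathbb N$, put $\varepsilon=\eta N^{-k}$ and divide $Q$ into $N^d$ cubes $x^0+Q/N$. For each of these cubes and each map $F$ from Def. 2.3, define
$$H(z)=(H_a(z),H_b(z))=\varepsilon^{-1}(a,b)\big(F(x^0+z/N)\big),\qquad z\in Q.$$
Let $P$ be the Taylor polynomial of $H$ of degree $k$ at $0$, and put $\Theta=H-P$. Since $D^kF$ is uniformly continuous, $\Theta\to0$ in $\mathcal C^k(Q)$ as $N\to\infty$, uniformly over all pieces $H$. For large $N$, we thus have
$$\|\Theta\|\le1,\qquad\|D\Theta\|\le1,\qquad\|D^2\Theta\|\le1\qquad\text{on }Q.$$
The rescaled function $\tilde v(u)=v(\varepsilon u)/\varepsilon$ is the minimum of $H_b(z)+\|u-H_a(z)\|$ over all pieces $H$ and all $z\in Q$.

Let $u$ lie outside all the sets $Z_P+\bar B(0,2)$ that belong to these pieces. We claim that, for some $\tilde\xi$,
$$\tilde v(u+\delta)\le\tilde v(u)+\tilde\xi^\top\delta+28\|\delta\|^2\qquad\text{for all }\delta\in\mathbb R^s.\tag{4.3}$$
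Let $H$ and $z$ attain the minimum in $\tilde v(u)$, and put $x=u-H_a(z)$.

*Case 1: $\|x\|\ge1$.* Then (4.3) follows from $\|x+\delta\|\le\|x\|+x^\top\delta/\|x\|+\|\delta\|^2/(2\|x\|)$.

*Case 2: $\|x\|<1$.* Then $\|u-P_a(z)\|<2$, so $P_a(z)\notin Z_P$. Minimality and the triangle inequality give $H_b(z)\le H_b(z')+\|H_a(z)-H_a(z')\|$ for all $z'\in Q$. Since $\|\Theta\|\le1$, the point $z$ is low. It is therefore regular.

For $\|\delta\|\le1$, take $z'$ from (4.2). Then $\|z'-z\|\le\frac32\|\delta\|$, and hence
$$\|\Theta(z')-\Theta(z)-D\Theta(z)A\delta\|\le\|\delta\|^2+\tfrac12\|z'-z\|^2\le3\|\delta\|^2.$$
With $M=I+D\Theta_a(z)A$ and $\xi'=\xi+A^\top\nabla\Theta_b(z)$, this yields
$$\|H_a(z')-H_a(z)-M\delta\|\le3\|\delta\|^2,\qquad H_b(z')\le H_b(z)+\xi'^\top\delta+4\|\delta\|^2.$$
It follows that
$$\tilde v(u+M\delta)\le H_b(z')+\|u+M\delta-H_a(z')\|\le\tilde v(u)+\xi'^\top\delta+7\|\delta\|^2.$$
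Since $\|M-I\|\le1/2$, we have $\|M^{-1}\|\le2$. Thus (4.3) holds for $\|\delta\|\le1/2$, with $\tilde\xi=M^{-\top}\xi'$. As $\tilde v$ is 1-Lipschitz, this forces $\|\tilde\xi\|\le1$. For $\|\delta\|>1/2$, we then have $\tilde v(u+\delta)-\tilde v(u)-\tilde\xi^\top\delta\le2\|\delta\|\le4\|\delta\|^2$. This proves the claim.

Inequality (4.3) means that $\varepsilon u\in G^+_{56/\varepsilon}$. For $\rho\ge56/\varepsilon$, the set $E_\rho$ is therefore covered by the sets $\varepsilon(Z_P+\bar B(0,3))$, of which there are at most $CN^d$. The maps $F$ are Lipschitz, $Z_P\subseteq P_a(Q)$, and $N\varepsilon\le1$. Hence each $Z_P+\bar B(0,3)$ lies in a ball of radius $C/(N\varepsilon)$. Lem. 4.2 gives
$$\operatorname{vol}(E_\rho)\le CN^d\varepsilon^s(N\varepsilon)^{1-s}=C\varepsilon N^\ell=C\eta^{1-\theta}\varepsilon^\theta,$$
with $C$ independent of $\eta$ and $N$.

For large $\rho$, let $N$ be the largest integer with $\eta N^{-k}\ge56/\rho$. Then $\varepsilon\le2^k\cdot56/\rho$, so $\limsup_{\rho\to\infty}\rho^\theta\operatorname{vol}(E_\rho)\le C\eta^{1-\theta}$. Letting $\eta\searrow0$ finishes the proof. $\square$

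### 4.2 Global estimates

**Lemma 4.4.** *For every $R>0$, we have $\operatorname{vol}(\bar B(0,R)\setminus G_\rho^-)=o(\rho^{-\theta})$ as $\rho\to\infty$.*

*Proof.* By monotonicity, it suffices to consider $\rho=2^J$ with $J\in\mathbb N$ large. On $S=\bar B(0,R)\cap G_\rho^-\cap G_\rho^+$, the function $v$ is differentiable, and both slopes equal $\nabla v$. Define $\Pi(u)=u+\nabla v(u)/\rho$ for $u\in S$. We first show that
$$B(0,R-1/\rho)\setminus E_\rho\subseteq\Pi(S).\tag{4.4}$$
Given $x$ in the left-hand side, let $u$ minimize the coercive function $v+\frac\rho2\|\cdot-x\|^2$. Then $u\in G_\rho^-$ with slope $\rho(x-u)$, so $\|x-u\|\le1/\rho$. Since $x\notin E_\rho$, we also have $u\in G_\rho^+$. Thus $u\in S$ and $\Pi(u)=x$.

Next, let $\rho'\le\rho$ and $L=1+\rho'/\rho$. We show that $\Pi$ is $L$-Lipschitz on $S\cap G^+_{\rho'}$, by the usual argument for smooth convex functions. For $W=v/\rho+\frac12\|\cdot\|^2$ and $u\in S\cap G^+_{\rho'}$, we have
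$$0\le W(x)-W(u)-\Pi(u)^\top(x-u)\le\frac L2\|x-u\|^2\qquad\text{for all }x.\tag{4.5}$$
Let $u'$ be a second such point, and take $x=u'+(\Pi(u)-\Pi(u'))/L$. The lower bound in (4.5) at $u$ and the upper bound at $u'$ give
$$\frac1{2L}\|\Pi(u)-\Pi(u')\|^2\le W(u')-W(u)-\Pi(u)^\top(u'-u).$$
By (4.5), the right-hand side is at most $\frac L2\|u'-u\|^2$, which proves the Lipschitz bound.

Now split $S$ into $S_0=S\cap G_1^+$ and $S_j=S\cap(G^+_{2^j}\setminus G^+_{2^{j-1}})$, $1\le j\le J$. By Lem. 4.3, $\operatorname{vol}(S_j)\le c_j2^{-j\theta}$ for a sequence $c_j\to0$ that does not depend on $J$. Since $(1+t)^s\le1+2^st$ on $[0,1]$,
$$\operatorname{vol}(\Pi(S))\le\sum_{j=0}^J(1+2^{j-J})^s\operatorname{vol}(S_j)\le\operatorname{vol}(S)+2^s\rho^{-\theta}\sum_{j=0}^J2^{-(J-j)(1-\theta)}c_j.$$
The last sum tends to zero as $J\to\infty$, because $\theta<1$. Together with (4.4) and Lem. 4.3, we obtain
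$$\operatorname{vol}(\bar B(0,R))-\operatorname{vol}(S)\le C/\rho+\operatorname{vol}(E_\rho)+o(\rho^{-\theta})=o(\rho^{-\theta}).\qquad\square$$

**Theorem 4.5.** *Let $Y\subseteq\mathbb R^m_>$ be $(d,k)$-parametrizable, for instance as in Lem. 2.4, with $d\ge m-1$ and $k\ge\max\{2,d-m+2\}$. Then, for every $K\ge1$,*
$$\mathcal H^{m-1}\big(\mathrm{PNd}(Y,K)\setminus\mathrm{USupp}(Y,p)\big)=o(p^{-\theta})\quad\text{as }p\to\infty,\qquad\theta=1-\frac{d-m+2}k.$$
*In particular, $\mathcal H^{m-1}$-almost every $\bar y\in\mathrm{PNd}(Y)$ belongs to $\mathrm{USupp}(Y,p)$ for all large $p$.*

*Proof.* By (2.1), the set $\Sigma=a(\mathrm{PNd}(Y,K))$ is compact. By (4.1), the Lipschitz map $\Psi(u)=Uu+v(u)e$ sends $\Sigma$ onto $\mathrm{PNd}(Y,K)$. Let $\Sigma_0\subseteq\Sigma$ consist of the density points of $\Sigma$ at which $v$ is differentiable. The theorems of Lebesgue and Rademacher give $\operatorname{vol}(\Sigma\setminus\Sigma_0)=0$.

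Let $u\in\Sigma_0\cap G_\rho^-$, $\bar y=\Psi(u)$ and $\xi=\nabla v(u)$. For all $y\in Y$, (4.1) yields
$$b(y)\ge v(a(y))\ge b(\bar y)+\xi^\top U^\top(y-\bar y)-\frac\rho2\|y-\bar y\|^2.$$
This is (3.1) with $\kappa=e/m-U\xi$. Note that $e^\top\kappa=1$.

We now bound $\kappa$ from below. Since $u$ is a density point, $\operatorname{dist}(u+t\delta,\Sigma)=o(t)$ as $t\searrow0$ for every $\delta\in\mathbb R^s$. Hence all vectors $U\delta+(\xi^\top\delta)e$ belong to $T(\bar y,Y)$, and they fill the hyperplane $\kappa^\perp$. Passing to the limit in (2.1) gives
$$\|\Delta\|_\infty\le K\max_j\Delta_j\qquad\text{for all }\Delta\in\kappa^\perp.$$
Let $\kappa_l\ge1/m$ be a largest entry of $\kappa$. For $i\ne l$, choose $\Delta_l=\kappa_i$, $\Delta_i=-\kappa_l$, and all other entries zero. Then $\kappa_l\le K\max\{\kappa_i,0\}$. Thus every entry of $\kappa$ is at least $1/(mK)$.

By Lem. 3.1, $\bar y\in\mathrm{USupp}(Y,p)$ whenever $p>\max\{2,1+C_K\rho\}$, where $C_K=m^2K^3\max_{y\in Y}\|y\|_\infty$. For $p>2$ and $\rho=p/(2C_K)$, we conclude that
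$$\mathrm{PNd}(Y,K)\setminus\mathrm{USupp}(Y,p)\subseteq\Psi\big((\Sigma\setminus\Sigma_0)\cup(\Sigma\setminus G_\rho^-)\big).$$
The rate now follows from Lem. 4.4.

In particular, the points of $\mathrm{PNd}(Y,K)$ that belong to no set $\mathrm{USupp}(Y,p)$ form a null set. Taking the union over $K\in\mathbb N$ and applying Th. 3.2 proves the last assertion. $\square$

If the assumptions of Lem. 2.4 hold for every $k$, the missed measure is thus $O(p^{-1+\varepsilon})$ for every $\varepsilon>0$, whatever the number of variables.

### 4.3 Role of the assumptions

All examples in this section share one geometry: the image set contains a piece of a hyperplane, from which small teeth protrude. For $(t,\beta)\in[0,1]^2$ and $\zeta\in[0,1]^{m-2}$, put
$$y(t,\beta,\zeta)=\Big(1+t,\ 1+\zeta_1,\ \dots,\ 1+\zeta_{m-2},\ m+1-t-\beta-\sum_i\zeta_i\Big)^\top\ge e.$$
For $\Gamma\subseteq[0,1]^2$, let $Y_\Gamma=\{y(t,\beta,\zeta)\mid(t,\beta)\in\Gamma,\ \zeta\in[0,1]^{m-2}\}$.

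**Lemma 4.6.** *Let $I\times\{0\}\subseteq\Gamma$ for an open interval $I$, and let $\bar y=y(t,0,\zeta)$ with $t\in I$ and $\zeta\in(0,1)^{m-2}$.*

*(a) If $|t'-t|\ge2\beta'$ for all $(t',\beta')\in\Gamma$, then $\bar y\in\mathrm{PNd}(Y_\Gamma,2m)$.*

*(b) If $3p(|t'-t|+\beta')^2<\beta'$ for some $(t',\beta')\in\Gamma$, then $\bar y\notin\mathrm{Supp}(Y_\Gamma,p)$.*

*Proof.* (a) For $\Delta=y(t',\beta',\zeta')-\bar y$, we have $e^\top\Delta=-\beta'\ge-\|\Delta\|_\infty/2$. If $\|\Delta\|_\infty$ is attained at a negative entry, then $e^\top\Delta\le-\|\Delta\|_\infty+(m-1)\max_j\Delta_j$, which gives (2.1) with $K=2m$. Otherwise (2.1) is immediate.

(b) Suppose that $\bar y$ solves $\mathrm{WN}_p(w)$. The set $Y_\Gamma$ contains a neighborhood of $\bar y$ in $\bar y+e^\perp$, so the gradient of $w^\top y^p$ at $\bar y$ is a multiple of $e$. After scaling, $w_i=1/(p\bar y_i^{p-1})$.

Let $y=y(t',\beta',\zeta)$ and $\tau=|t'-t|+\beta'$. The assumption implies $p\tau<1$. Only two entries of $y-\bar y$ can be nonzero, and both have modulus at most $\tau$. Since $y,\bar y\ge e$, the second derivative of $w_iy_i^p$ between $\bar y_i$ and $y_i$ is at most $(p-1)(1+\tau)^{p-1}\le3p$. Hence $w^\top(y^p-\bar y^p)\le-\beta'+3p\tau^2<0$, a contradiction. $\square$

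Projecting onto the first $m-1$ coordinates shows that a set of values $t$ of length $c$ yields a set of points $\bar y$ of $\mathcal H^{m-1}$-measure at least $c$. The next theorem is proved in App. B.

**Theorem 4.7.** *Let $d\ge m-1$, $k\ge2$ and $X=[0,1]^d$.*

*(a) If $k<d-m+2$, there is an $f\in\mathcal C^k$ with $Y=f(X)\subseteq\mathbb R^m_>$ and*
$$\mathcal H^{m-1}\Big(\mathrm{PNd}(Y,2m)\setminus\bigcup_{p\ge1}\mathrm{Supp}(Y,p)\Big)>0.$$

*(b) Let $k>d-m+2$, let $\theta$ be as in Th. 4.5, and let $\omega$ be any positive function with $\omega(p)\to0$ as $p\to\infty$. Then there are an $f\in\mathcal C^k$ with $Y=f(X)\subseteq\mathbb R^m_>$ and a sequence $p_i\to\infty$ such that*
$$\mathcal H^{m-1}\big(\mathrm{PNd}(Y,2m)\setminus\mathrm{Supp}(Y,p_i)\big)\ge\omega(p_i)\,p_i^{-\theta}.$$

For example, consider $\mathcal C^2$ problems with two objectives on a cube. With two variables, almost every properly nondominated point is attained. With three variables, this can fail.

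**Example 4.8** (The ACQ cannot replace the LICQ). Let $n=m=2$, $f(x)=(1+x_1,\ 3-x_1-x_2^2)^\top$ and $X_0=[\frac13,\frac23]\times\{0\}$. For $j\ge j_0$, consider the closed discs of radius $8^{-j}$ centered at the points
$$(i2^{-j}/j,\ \pm2^{-j}),\qquad i\in\mathbb Z,\quad\tfrac13-\tfrac1j\le i2^{-j}/j\le\tfrac23+\tfrac1j.$$
For large $j_0$, they are disjoint, lie in $[0,1]\times[-1,1]$, and accumulate only on $X_0$. Let $X$ be the union of $X_0$ and these discs. It is compact.

On $\mathbb R^2\setminus X_0$, choose a smooth function $g_0$ that is negative inside the discs, positive outside them, and has nonzero gradient on their boundaries. Let $(\chi_\nu)$ be a smooth, locally finite partition of unity on this open set with compact supports. Put $g=\sum_\nu c_\nu\chi_\nu g_0$, where $c_\nu>0$ is so small that the $\nu$-th term has $\mathcal C^\nu$ norm at most $2^{-\nu}$. Then $g\in\mathcal C^\infty(\mathbb R^2)$ and $X=\{g\le0\}$.

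The LICQ holds on the discs. At $\bar x\in X_0$, we have $\nabla g(\bar x)=0$, so the linearization cone is $\mathbb R^2$. For $\xi=(\xi_1,\pm1)$ and large $j$, the point $\bar x+2^{-j}\xi$ is within $2^{-j}/j$ of a center. Hence $T(\bar x,X)=\mathbb R^2$, and the ACQ holds on all of $X$.

We have $Y=Y_\Gamma$ with $\Gamma=\{(x_1,x_2^2)\mid x\in X\}$. Consider the values $t\in(\frac13,\frac23)$ at distance at least $9\cdot4^{-j}$ from $(2^{-j}/j)\mathbb Z$ for all $j\ge j_0$. They have positive length for large $j_0$, since $\sum_j(j2^j+1)4^{-j}<\infty$. On a disc of generation $j$, we have $x_2^2\le4\cdot4^{-j}$, so Lem. 4.6(a) applies to these values. For each $j$, some center gives $\beta'=4^{-j}$ and $|t'-t|+\beta'\le2\cdot2^{-j}/j$. Thus Lem. 4.6(b) applies for every $p$. A set of properly nondominated points of positive length is therefore never $p$-supported.

## 5 Conclusion

For closed image sets in the positive orthant, a nondominated point is attainable with positive weights and finite $p$ exactly if it satisfies (3.1) with some $\kappa>0$. For $(d,k)$-parametrizable image sets with $k\ge\max\{2,d-m+2\}$, almost every properly nondominated point has this property. The condition $k\ge d-m+2$ is optimal, and for $k>d-m+2$ so is the rate $o(p^{-\theta})$.

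Two questions remain open. In the borderline case $k=d-m+2$, we have shown that the missed measure tends to zero, but not how fast. We also do not know the smoothness threshold under the Mangasarian–Fromovitz constraint qualification, which lies between the LICQ and the ACQ.

## A Proofs of auxiliary results

**Proof of Lem. 2.4.** (a) Near any $\bar x\in X$, the active constraints can be completed by affine functions to a $\mathcal C^k$ coordinate system. In these coordinates, a neighborhood of $\bar x$ in $X$ is a compact box of dimension $n-r$. Finitely many such neighborhoods cover $X$. Composing their parametrizations with $f$ proves the claim.

(b) By Hironaka's uniformization theorem [1, Th. 0.1], a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map. For the compact set $X$, this manifold is compact. We cover it by finitely many closed coordinate cubes and compose with $f$. $\square$

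**Proof of Lem. 4.1.** (a) The family is described by sign conditions on finitely many polynomials in $(\tau,u)$. For fixed $\tau$, take the product of those that do not vanish identically in $u$. It is a nonzero polynomial of uniformly bounded degree, and its zero set contains the boundary of $A_\tau$. Every point of $A_\tau$ is within distance $R_0$ of this boundary. The claim follows from (S4) with $t=R_0+c$.

(b) Let $\Omega_\tau$ be the set of points near which $\phi_\tau$ is defined and $\mathcal C^1$. By (S3), $A_\tau\setminus\Omega_\tau$ is a null set. Also by (S3), $\phi_\tau$ has a uniformly bounded number of monotone pieces on each line parallel to the $j$-th axis. Since $|\phi_\tau|\le c$, the integral of $|\partial_j\phi_\tau|$ over the part of such a line in $\Omega_\tau$ is uniformly bounded. Fubini's theorem gives
$$\int_{\Omega_\tau\cap B(u,R)}\|\nabla\phi_\tau\|\le CR^{s-1}.$$
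By (S1) and Markov's inequality, the family $N_\tau=(A_\tau\setminus\Omega_\tau)\cup\{u\in\Omega_\tau\mid\|\nabla\phi_\tau(u)\|>\eta\}$ is thin. $\square$

## B Construction of the worst-case problems

Let $\ell=d-m+2$ and $M=2^\ell$. We construct $\mathcal C^k$ functions $\alpha,\beta:\mathbb R^\ell\to[0,1]$ and put
$$f(z,\zeta)=y(\alpha(z),\beta(z),\zeta),\qquad(z,\zeta)\in[0,1]^\ell\times[0,1]^{m-2}.$$
Then $Y=Y_\Gamma$ with the compact set $\Gamma=(\alpha,\beta)([0,1]^\ell)$. A *tooth* at $t$ of height $\eta$ is the segment $\{t\}\times[0,\eta]$.

**Nested cubes.** Let $1=r_0>r_1>\cdots$ be a finite or infinite sequence of positive numbers with $\gamma_j:=(r_{j-1}-2r_j)/3>0$. The only cube of level 0 is $[0,1]^\ell$. Inside each cube of level $j-1$, place $M$ cubes of level $j$ with side $r_j$. They are products of two intervals in each coordinate, separated from each other and from the boundary by gaps $\gamma_j$. Label these $M$ cubes by $\nu(D)\in\{0,\dots,M-1\}$.

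For a cube $D$ of level $j\ge1$, choose a smooth $\chi_D:\mathbb R^\ell\to[0,1]$ that equals 1 on $D$, is supported within Chebyshev distance $\gamma_j/3$ of $D$, and has $\mathcal C^k$ norm at most $C\gamma_j^{-k}$. Let $D^\circ\subseteq D$ be the cube of side $\gamma_{j+1}/2$ in the lower corner of $D$. Choose a smooth $\chi_D^\circ:\mathbb R^\ell\to[0,1]$ that attains the value 1, is supported in the interior of $D^\circ$, and has $\mathcal C^k$ norm at most $C\gamma_{j+1}^{-k}$. The corner cubes of all levels are pairwise disjoint.

Summing over the cubes of level $j$, put
$$\alpha_j=M^{-j}\sum_D\nu(D)\chi_D,\qquad\beta_j=\sum_D\chi_D^\circ.$$
The summands have disjoint supports, so $0\le\sum_j\alpha_j\le1$ and
$$\|\alpha_j\|_{\mathcal C^k}\le CM^{-j}\gamma_j^{-k},\qquad\|\beta_j\|_{\mathcal C^k}\le C\gamma_{j+1}^{-k}.\tag{B.1}$$
If $D$ has level $j$, then all $\alpha_i$ with $i>j$ vanish on $D^\circ$, and $\alpha_1+\dots+\alpha_j$ is constant there. As $D$ varies, this constant runs through the values $lM^{-j}$, $0\le l<M^j$.

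**Proof of Th. 4.7(a).** Since $k<\ell$, we can choose $c\in(2^{-\ell/k},1/2)$. Let $r_j=c^j$ and $\eta_j=M^{-3j/2}$. Then $Mc^k>1$, so by (B.1) the series
$$\alpha=\sum_{j\ge1}\alpha_j,\qquad\beta=\sum_{j\ge j_0}\eta_j\beta_j$$
converge in $\mathcal C^k$. The set $\Gamma$ contains the teeth at $lM^{-j}$ of height $\eta_j$, for $j\ge j_0$ and $0\le l<M^j$. It has no other points with positive second coordinate. By compactness, it contains $[0,1]\times\{0\}$.

Consider the values $t\in(0,1)$ with $|t-lM^{-j}|\ge2\eta_j$ for all these teeth. Their length is at least $1-4\sum_{j\ge j_0}M^{-j/2}$, which is positive for large $j_0$. Lem. 4.6(a) applies to each of them. For every $j\ge j_0$, the tip $(t',\eta_j)$ of some tooth satisfies $|t'-t|+\eta_j\le2M^{-j}$. For any $p$, we have $12pM^{-2j}<\eta_j$ when $j$ is large. Thus Lem. 4.6(b) applies for every $p$. $\square$

**Proof of Th. 4.7(b).** For $J\in\mathbb N$, use the nested cubes with
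$$\gamma_j=c\,2^{-j}2^{(j-J)/(2k)},\qquad1\le j\le J+1.$$
We have $2^jr_j=1-\frac32\sum_{i\le j}2^i\gamma_i$, so all $r_j$ are positive if $c>0$ is small in terms of $k$. Fix a smooth $\chi:\mathbb R^\ell\to[0,1]$ that equals 1 on $[0,1]^\ell$ and is supported in $(-1,2)^\ell$. Put
$$\alpha^J=2\chi+\alpha_1+\dots+\alpha_J,\qquad\beta^J=\tfrac18M^{-J}\beta_J.$$
By (B.1), $\|\alpha_j\|_{\mathcal C^k}\le C2^{(k-\ell)J}2^{-(J-j)(k-\ell-1/2)}$. Since $k-\ell\ge1$, both $\alpha^J$ and $\beta^J$ have $\mathcal C^k$ norm at most $C2^{(k-\ell)J}$, with $C$ independent of $J$.

Choose pairwise disjoint closed cubes in $[0,1]^\ell$, indexed by $i\in\mathbb N$. Let $\Phi_i(z)=L_iz+z^i$ map the $i$-th cube onto $[-1,2]^\ell$. Choose $\delta_i>0$ with $\delta_1\le1/4$, $\delta_{i+1}\le\delta_i/4$ and $\delta_iL_i^k\le2^{-i}$. For integers $J_1<J_2<\cdots$, to be specified below, put $c_i=\delta_i2^{-(k-\ell)J_i}$ and
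$$\alpha=\sum_ic_i\,\alpha^{J_i}\circ\Phi_i,\qquad\beta=\sum_ic_i\,\beta^{J_i}\circ\Phi_i.$$
Both series converge in $\mathcal C^k$, and both functions take values in $[0,1]$.

The $i$-th summand produces $M^{J_i}$ teeth at
$$t_{il}=c_i(2+lM^{-J_i}),\qquad0\le l<M^{J_i}.$$
They have height $\eta_i=c_iM^{-J_i}/8=\delta_i2^{-kJ_i}/8$ and spacing $8\eta_i$. The set $\Gamma$ has no other points with positive second coordinate. The function $\alpha$ attains every value in $[0,2c_1]$, and $\beta=0$ unless $\alpha$ takes one of the countably many values $t_{il}$. By compactness, $[0,2c_1]\times\{0\}\subseteq\Gamma$.

For $i\ge2$, the set
$$I_i=\bigcup_l\,[t_{il}+2\eta_i,\ t_{il}+3\eta_i]\subseteq[2c_i,3c_i]\subseteq(0,2c_1)$$
has length $c_i/8$. Its distance from the positions of the teeth of the $i$-th summand is at least $2\eta_i$. Since $c_{j+1}\le c_j/4$ for all $j$, its distance from those of the $i'$-th summand, $i'\ne i$, is at least $c_{i'}\ge2\eta_{i'}$. Thus Lem. 4.6(a) applies to every $t\in I_i$.

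Put $p_i=1/(50\eta_i)$. For $t\in I_i$, the tip of the nearest tooth satisfies $|t'-t|+\eta_i\le4\eta_i$, and $48p_i\eta_i^2<\eta_i$. So Lem. 4.6(b) applies with $p=p_i$. Using $k\theta=k-\ell$, we obtain
$$\mathcal H^{m-1}\big(\mathrm{PNd}(Y,2m)\setminus\mathrm{Supp}(Y,p_i)\big)\ge\frac{c_i}8=\frac18\Big(\frac4{25}\Big)^{\theta}\delta_i^{1-\theta}\,p_i^{-\theta}.$$
The coefficient of $p_i^{-\theta}$ does not depend on $J_i$, whereas $p_i\to\infty$ as $J_i\to\infty$. We can therefore choose the $J_i$ successively so large that $\omega(p_i)$ is smaller than this coefficient. $\square$
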